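\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Sgrp}{\mathcal{S}}
\newcommand{\Nset}{\mathcal{N}}
\newcommand{\prob}{\operatorname{P}}
\newcommand{\expec}{\operatorname{E}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\FGM}{\textsc{fgm}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{A counting proof for a bivariate rank likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the formula of Guillotte, Perron and Segers for the distribution of the ranks of a sample from a Farlie--Gumbel--Morgenstern copula. Each linear factor of the copula density is written as the mean sign of a comparison with an auxiliary uniform point. The coefficients of the rank likelihood are then read off by counting the ways to insert the auxiliary points into an ordered sample. Neither spacings nor Dirichlet integrals are needed. The proof is self-contained and covers every sample size, permutation and parameter value.
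\end{abstract}

\maketitle

\section{Introduction}

Preferences are often recorded as rankings. An online shop may know how an expert orders a list of products and how a customer orders a few of them, and may wish to guess the customer's order for the whole list. In the recommender system of \citet*{GPS18}, the two rankings come from unobserved continuous grades linked by a copula with parameter $\theta$. The prediction rests on the probability, as a function of $\theta$, of a given pair of rankings. This function is the rank likelihood, see for instance \citet{Hoff07}. Up to a constant factor, the same probabilities occur in the study of permutation patterns, see \citet{BG25} and the references therein.

The rank likelihood of $n$ objects is a $2n$-fold integral, and it can seldom be evaluated. The main theoretical result of \citet[Theorem~4.1]{GPS18} evaluates it for the Farlie--Gumbel--Morgenstern (\FGM) family: it is a polynomial in $\theta$ of degree at most $n-1$, with explicit coefficients. Their proof, the only one we know of for general $n$, passes to the spacings of the sample, expands the integrand into monomials in the spacings, and applies Dirichlet's integral to each monomial. A separate argument, involving all permutations at once, removes the term of degree $n$.

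Our aim is to obtain the same formula from a single symmetry: the $N!$ orderings of the coordinates cut the cube $(0,1)^N$ into congruent pieces. The link with the \FGM\ density is the identity
\begin{equation}
\label{eq:sign}
  2u-1=\int_0^1(-1)^{\indic(z>u)}\,\diff z,\qquad u\in[0,1],
\end{equation}
whose integrand depends only on the order of $z$ and $u$. It turns the integrals to be computed into signed counts of orderings, and these counts are, term by term, the sums that appear in the theorem.

Auxiliary uniform points are an old device. They are the basis of the billiard-table evaluation of the beta integral, named after \citet{Bayes1763}, and of the method of \citet{Robbins44} for the moments of the measure of a random set. The comparison of two uniform variables also underlies the representation of the \FGM\ copula by order statistics in \citet{Baker08}. What we add is the observation that the device yields the rank likelihood directly. All proofs are in the Appendix, and none of them uses a result from the works cited.

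\section{Rank likelihood}

Fix $n\ge1$, put $\Nset=\{1,\ldots,n\}$, and write $\Sgrp_n$ for the set of permutations of $\Nset$. Consider independent and identically distributed (iid) pairs $(X_i,Y_i)$, $i\in\Nset$, whose margins are continuous. Ties have probability zero and will be ignored. The rank vectors and the rank statistic are
\[
  R_X(i)=\sum_{k\in\Nset}\indic(X_k\le X_i),\qquad
  R_Y(i)=\sum_{k\in\Nset}\indic(Y_k\le Y_i),\qquad
  S=R_Y\circ R_X^{-1}.
\]
Thus $S(i)$ is the $Y$-rank of the pair whose $X$-rank is $i$. The distribution of $S$ is an integral over two copies of the set
\[
  T=\{u\in(0,1)^n:u_1<\cdots<u_n\}.
\]

\begin{lemma}
\label{lem:RL}
If the copula of $(X_1,Y_1)$ has a density $c$, then
\begin{equation}
\label{eq:RL}
  \prob(S=s)=n!\int_T\int_T\prod_{i=1}^n c(u_i,v_{s(i)})\,\diff u\,\diff v,
  \qquad s\in\Sgrp_n.
\end{equation}
\end{lemma}

Formulas of this type go back to \citet{Hoeffding51}; see also \citet[equation~(4)]{BG25}. An ordered uniform sample has density $n!$ on $T$, so the right-hand side of \eqref{eq:RL} equals $\expec\{\prod_i c(U_{(i)},V_{(s(i))})\}/n!$ for two independent uniform samples $U$ and $V$. With the order statistics written as sums of spacings, this is Theorem~2.2 of \citet{GPS18}. We shall only need the form \eqref{eq:RL}.

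\section{Farlie--Gumbel--Morgenstern copula family}

\subsection{Rank likelihood}

For $\theta\in[-1,1]$, the \FGM\ copula $C_\theta$ has density $1+\theta(2u-1)(2v-1)$ on the unit square. This density is invariant under $(u,v)\mapsto(1-u,1-v)$, so the distribution of $S$ is the same whether ranks are counted from the smallest grade or from the largest.

\begin{theorem}[Guillotte, Perron and Segers]
\label{thm:FGM}
Suppose that the iid pairs $(X_i,Y_i)$, $i\in\Nset$, have continuous margins and copula $C_\theta$, where $\theta\in[-1,1]$. For every $s\in\Sgrp_n$,
\[
  \prob_\theta(S=s)=\sum_{j=0}^{n-1}c_j(s)\,\theta^j .
\]
Here $c_0(s)=1/n!$ and, for $1\le j\le n-1$,
\begin{align}
\label{eq:cj}
  c_j(s)&=n!\sum_{1\le i_1<\cdots<i_j\le n}
  d_j(i_1,\ldots,i_j)\,d_j(s(i_1),\ldots,s(i_j)),\\
\label{eq:dj}
  d_j(i_1,\ldots,i_j)&=\frac1{(n+j)!}\sum_{k\in\{1,\ldots,n+1\}^j}
  (-1)^{\sum_{\ell=1}^j\indic(k_\ell>i_\ell)}\prod_{p=1}^{n+1}m_p(k)!,
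\end{align}
where $m_p(k)=\sum_{\ell=1}^j\indic(k_\ell=p)$.
\end{theorem}

The proof gives a meaning to each part of \eqref{eq:dj}. Points $u_1<\cdots<u_n$ leave $n+1$ gaps in the unit interval, and we insert $j$ further points $z_1,\ldots,z_j$. The index $k_\ell$ names the gap that receives $z_\ell$. The sign is the parity of the number of $\ell$ with $z_\ell>u_{i_\ell}$. The product of factorials counts the orders of the new points within their gaps, and $1/(n+j)!$ is the volume of one ordering of all the points.

As an example, take $n=3$. Of the $20$ ways to insert $z_1$ and $z_2$, there are $12$ in which exactly one of $z_1>u_1$ and $z_2>u_3$ holds. Hence $d_2(1,3)=(8-12)/5!$. Likewise, $d_2(1,2)=d_2(2,3)=2/5!$ and $d_1(i)=(2i-4)/4!$, so that $\prob_\theta\{S=(1,2,3)\}=1/6+\theta/12+\theta^2/100$.

\subsection{Mode of the marginal distribution}

Give $\theta$ a prior on $[-1,1]$ with moments $\mu_j=\expec(\theta^j)$, and let $\prob(S=s)$ be the prior mean of $\prob_\theta(S=s)$. Put $e=(1,\ldots,n)$ and $a=(n,\ldots,1)$. For completeness, we also recover the remaining theorem of \citet[Theorem~4.3]{GPS18}. The proof is their Cauchy--Schwarz argument, written as a sum of squares.

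\begin{corollary}
\label{cor:mode}
The probability $\prob(S=s)$ is maximal at $s=e$ if $\mu_j\ge0$ for all odd $j<n$, and at $s=a$ if $\mu_j\le0$ for all odd $j<n$.
\end{corollary}

\section{Comparison with the original proof}

Both proofs of Theorem~\ref{thm:FGM} start from the integral \eqref{eq:RL} and expand the product of the densities in powers of $\theta$, as the shape of \eqref{eq:cj} suggests. They differ in the two tasks that remain.

The first task is to arrive at \eqref{eq:dj}. \citet{GPS18} take four steps. They map the domain onto a product of two standard simplices by a change of variables depending on $s$. They express each factor $2u_i-1$ and $2v_i-1$ as a signed sum of $n+1$ spacings. They multiply out these sums and collect the exponent of each spacing. Finally, they invoke the normalizing constant of the Dirichlet distribution. Here, identity \eqref{eq:sign} and one count replace all four steps. The integrand takes only the values $\pm1$, no monomials arise, and no integral formula has to be imported.

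The second task is to show that the coefficient of $\theta^n$ is zero. The original proof sums the likelihood over $\Sgrp_n$, compares coefficients with those of the constant polynomial $1$, and uses the fact that the top coefficient does not depend on $s$. Here, the coefficient vanishes because $2u-1$ has mean zero.

\appendix

\section{Proofs}

Up to a null set, $(0,1)^N$ is the disjoint union of $N!$ \emph{cells}, one for each strict ordering of the coordinates. Any cell is carried to any other by a permutation of the coordinates. The integral of a symmetric function over a cell is therefore $1/N!$ times its integral over the cube. In particular, a cell has volume $1/N!$.

\begin{proof}[Proof of Lemma~\ref{lem:RL}]
Applying the marginal distribution functions almost surely preserves the ranks, so we may assume that the pairs have density $c$. Relabelling the pairs changes neither their joint distribution nor $S$. Hence $\prob(S=s)=n!\,\prob(X_1<\cdots<X_n,\ R_Y=s)$. The last event says that $(X_i,Y_i)=(u_i,v_{s(i)})$ for all $i$, with $u,v\in T$, which gives \eqref{eq:RL}.
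\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:FGM}]
Multiplying out $\prod_i\{1+\theta(2u_i-1)(2v_{s(i)}-1)\}$ in \eqref{eq:RL} gives
\begin{equation}
\label{eq:expand}
  \prob_\theta(S=s)=n!\sum_{I\subseteq\Nset}\theta^{|I|}D(I)\,D(s(I)),
  \qquad\text{where}\quad
  D(I)=\int_T\prod_{i\in I}(2u_i-1)\,\diff u .
\end{equation}
The set $T$ is a cell, and for $I=\varnothing$ and $I=\Nset$ the integrand is symmetric. Thus $D(\varnothing)=1/n!$ and $D(\Nset)=\{\int_0^1(2t-1)\,\diff t\}^n/n!=0$. The constant term in \eqref{eq:expand} is therefore $1/n!$, and there is no term in $\theta^n$.

It remains to show that $D(I)=d_j(i_1,\ldots,i_j)$ when $i_1,\ldots,i_j$ are the elements of $I$, listed in any order. By \eqref{eq:sign},
\[
  D(I)=\int_{T\times(0,1)^j}(-1)^{\sum_{\ell=1}^j\indic(z_\ell>u_{i_\ell})}\,\diff u\,\diff z .
\]
Up to a null set, the domain is a union of cells of $(0,1)^{n+j}$, each of volume $1/(n+j)!$. Put $u_0=0$ and $u_{n+1}=1$. To specify one of these cells, choose for each $z_\ell$ the gap $(u_{k_\ell-1},u_{k_\ell})$ that contains it, and then order the $m_p(k)$ points in the $p$th gap, for every $p$. Each $k\in\{1,\ldots,n+1\}^j$ thus accounts for $\prod_p m_p(k)!$ cells, and on these cells $z_\ell>u_{i_\ell}$ if and only if $k_\ell>i_\ell$. Summing over the cells gives \eqref{eq:dj}.
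\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mode}]
Average \eqref{eq:expand} over the prior. The map $I\mapsto s(I)$ permutes the subsets of each size, and the reflection $u\mapsto(1-u_n,\ldots,1-u_1)$ of $T$ shows that $D(a(I))=(-1)^{|I|}D(I)$. Expanding the squares therefore verifies that
\begin{align*}
  \prob(S=e)-\prob(S=s)&=\frac{n!}{2}\sum_{I\subseteq\Nset}\mu_{|I|}\,\{D(I)-D(s(I))\}^2,\\
  \prob(S=a)-\prob(S=s)&=\frac{n!}{2}\sum_{I\subseteq\Nset}(-1)^{|I|}\mu_{|I|}\,\{D(a(I))-D(s(I))\}^2 .
\end{align*}
The terms with $I=\Nset$ are zero, and moments of even order are nonnegative. Under either hypothesis, all terms of the corresponding sum are nonnegative.
\end{proof}

\end{document}
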